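# Clip What the Batch Cannot Explain: Instance-Optimal Gradient Aggregation for DPSGD with Arbitrary Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Each step of Differentially Private Stochastic Gradient Descent (DPSGD) releases a private sum of per-sample gradients, and must trade clipping loss against noise. We determine the value of this trade-off for every batch, up to logarithmic factors at constant privacy budget. For $X=(x_1,\dots,x_n)$ in $\mathbb R^d$, let

$$\Gamma(X)=\max_{I}\ \min\Big\{\big\|\textstyle\sum_{i\in I}x_i\big\|,\ \sqrt d\cdot\mathrm{sep}(I)\Big\},$$

where $\mathrm{sep}(I)$ is the smallest distance from a vector indexed by $I$ to the span of the other vectors indexed by $I$. First, every private mechanism, even one designed for $X$, errs by at least $\Gamma(X)/16$ on some rotated sub-batch of $X$. Second, a single polynomial-time $(\epsilon,\delta)$-private mechanism has error $\tilde O(\Gamma(X)/\epsilon)$ on every $X$, with no tail assumption, norm bound or public data. At constant $\epsilon$ it is therefore nearly minimax simultaneously for all classes of batches closed under rotation and deletion. Norm clipping with isotropic noise can miss this benchmark by a factor of order $\sqrt d$. We deduce a high probability convergence bound for non-convex DPSGD, and give conditions under which clipping body and tail separately does and does not help.

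## 1 Introduction

DPSGD [1] is the standard method for training models with differential privacy. In each iteration it clips the per-sample gradients to a norm $c$, adds them, and injects noise of norm about $c\sqrt d/\epsilon$. Heavy-tailed gradients make $c$ hard to choose. A small threshold removes much of the tail, while a large one inflates the noise in all $d$ directions.

Sha et al. [26] proposed to identify the tail privately, by projecting normalized gradients on a random subspace, and then to clip body and tail at different thresholds. Their proposal suggests that the direction of a gradient should help decide its treatment, and that public data should not be needed for this. It leaves a basic question open: *for a given batch, which gradients have to be clipped, and what is the smallest error that a private mechanism can attain without public data?*

Tail conditions cannot settle this question. Let $e_0,e_1,\dots$ be orthonormal, and compare $\sqrt d$ copies of one unit vector with the $\sqrt d$ unit vectors $(e_0+e_i)/\sqrt2$. The two batches have the same norms. The first can be summed with nearly constant error, whereas the second forces error of order $\sqrt d$ when its orientation is unknown. In the second batch, each gradient has a component that the other gradients cannot explain.

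We show that this is the only obstruction. Our mechanism, **Sketched Discriminative Clipping (SDC)**, scores gradients by random projections, as in [26]. It draws the random vectors from the inverse of a reweighted second moment matrix of the batch itself. A gradient is clipped only if the rest of the batch fails to explain it. Our contributions are as follows.

- We prove a lower bound for every individual batch, in terms of the explicit quantity $\Gamma(X)$ and with an absolute constant (Theorem 4.1).
- We prove that SDC matches this bound on every batch, up to a polylogarithmic factor divided by $\epsilon$ (Theorem 5.3). A polynomial dependence on $1/\epsilon$ in this ratio is unavoidable (Proposition 5.5).
- We bound the convergence of DPSGD with $\Gamma$ in place of $c\sqrt d$ (Theorem 5.6). A tail near an unknown, moving, low-dimensional subspace pays no factor $\sqrt d$. For gradients far from each other's span, one threshold is already nearly optimal (Section 6).

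## 2 Related Work

**Instance optimality.** Asi and Duchi [4] study local minimax benchmarks for private estimation. For means in $\mathbb R^d$, Huang et al. [17] obtain ratio $O(\sqrt{d/\rho})$ under $\rho$-concentrated privacy, against a benchmark built from neighboring datasets. Dick et al. [12] introduce a benchmark built from subsets, focus on one dimension, and ask about high dimensions. Our benchmark allows arbitrary subsets and adds rotations, so it differs from these. Remark 4.1 explains the choice. For a known data domain, the geometric theory of [16, 25] gives nearly optimal mechanisms. Corollary 5.4 is its counterpart for a domain of unknown orientation.

**Projection subspaces and shaped noise.** Projected DPSGD [29] finds a gradient subspace from public data. Subspaces can be learned privately given a large spectral gap [27] or exact linear dependence [20]. The method of [20] peels off linearly independent sets, which are the exact analogue of our separated sets. Shaping the noise by an unreleased covariance is due to Brown et al. [7], and stabilizing that covariance through leverage scores is due to [8, 22]. Those estimators need $n\gtrsim d$. Dagan et al. [10] obtain dimension-free rates for known covariance, and Gaucher et al. [14] show that this is impossible without the covariance. Theorem 4.1 is a statement of the latter kind for each fixed batch.

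**Gradient clipping.** The best threshold for scalar sums is a quantile [2]. Andrew et al. [3] track quantiles during training, Joseph and Kulesza [18] choose the threshold from the alignment of the clipped vectors, and Gilani et al. [15] clip in an estimated basis. These works do not compare with all private mechanisms on each batch in high dimension.

**Borrowed techniques.** Gaussian samples with a data-dependent covariance can be private [5], and random projections estimate leverage scores [28]. Our doubling scheme is related to iterative row sampling [23] and private preconditioning [19]. The histogram of scales follows [21]. Theorem 5.2 rests on a weak form of restricted invertibility [6], which we prove from the known identity between ridge leverage scores and determinantal marginals [11]. The lower bound is a tracing argument in the spirit of [9].

## 3 Preliminaries

### 3.1 Notations

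A *batch* is $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, and its sum is $s(X)=\sum_ix_i$. For $I\subseteq[n]$, the sub-batch $X_I$ has the entries outside $I$ *deleted*, that is, replaced by zero. We write $s_I=s(X_I)$. A *rotation* is any orthogonal matrix $U$, and $UX=(Ux_1,\dots,Ux_n)$. Vector norms are Euclidean, $\mathbb I$ is the identity matrix, and $C$ denotes an absolute constant. Throughout, $\epsilon\in(0,1]$, $\delta,\gamma\in(0,1)$, and

$$\Lambda=\big\lceil\log_2\big(100nd/(\delta\gamma)\big)\big\rceil .$$

**Definition 3.1 (Differential Privacy).** A mechanism $M$ is $(\epsilon,\delta)$-DP if $\mathbb P(M(X)\in E)\le e^\epsilon\,\mathbb P(M(X')\in E)+\delta$ for all events $E$ and all batches $X,X'$ that differ in one entry.

### 3.2 Benchmark

**Definition 3.2 (Optimal Error).** For a class $\mathcal C$ of batches, $\mathrm{OPT}(\mathcal C)$ is the infimum of all $\alpha$ for which some $(\epsilon,\delta)$-DP mechanism $M$ satisfies

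$$\mathbb P\big(\|M(Y)-s(Y)\|\le\alpha\big)\ge 2/3\qquad\text{for all }Y\in\mathcal C .$$

For one batch, $\mathrm{OPT}(X)=\mathrm{OPT}(\mathcal O(X))$, where $\mathcal O(X)=\{UX_I: U\text{ a rotation},\ I\subseteq[n]\}$.

The competitor in $\mathrm{OPT}(X)$ may have unlimited running time, and it knows every norm and inner product in $X$. It lacks only the orientation of the batch and the list of entries that are present.

**Definition 3.3 (Exposure).** For nonempty $I\subseteq[n]$, let

$$\mathrm{sep}(I)=\min_{i\in I}\ \mathrm{dist}\big(x_i,\ \mathrm{span}\{x_j:j\in I\setminus\{i\}\}\big).$$

The *exposure* of $X$ is $\Gamma(X)=\max_{I\ne\emptyset}\min\{\|s_I\|,\sqrt d\,\mathrm{sep}(I)\}$. For a class, $\Gamma(\mathcal C)=\sup_{X\in\mathcal C}\Gamma(X)$.

### 3.3 Assumptions

The following assumptions are used only for the convergence bound in Theorem 5.6. Let $L_S(\mathbf w)=\frac1n\sum_i\ell(\mathbf w,z_i)$, and let $X(\mathbf w)$ be the batch of the $n$ gradients $\nabla\ell(\mathbf w,z_i)$.

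**Assumption 3.1 (Smoothness).** $\nabla L_S$ is $\beta$-Lipschitz, and $L_S(\mathbf w_1)-\inf L_S\le\Delta$.

**Assumption 3.2 (Bounded Exposure).** For every $\mathbf w$ there is $Q\subseteq[n]$ with $\frac1n\sum_{i\in Q}\|\nabla\ell(\mathbf w,z_i)\|\le\bar b$ and $\Gamma(X(\mathbf w)_{[n]\setminus Q})\le\bar\Gamma$.

## 4 A Lower Bound for Every Batch

We first identify the error that no mechanism can avoid. Table 1 places our results among earlier ones. All proofs are in the appendix.

**Table 1: Guarantees for private sums and means.**

| Proposal | Noise | Setting | Guarantee |
|---|---|---|---|
| Norm clipping [1, 26] | isotropic | given thresholds | can miss $\mathrm{OPT}(X)$ by $\tilde\Omega(\sqrt d)$ |
| Huang et al. [17] | isotropic | bounded range | ratio $O(\sqrt{d/\rho})$ to a local benchmark |
| Nikolov et al. [25] | fixed ellipsoid | known domain | nearly minimax for that domain |
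| SDC | unreleased ellipsoid | arbitrary batch | ratio $O(\Lambda^3/\epsilon)$ to $\mathrm{OPT}(X)$ |

**Theorem 4.1 (Lower Bound).** *If $\delta\le 1/(10n)$, then every batch satisfies $\mathrm{OPT}(X)\ge\Gamma(X)/16$.*

The proof first averages the mechanism over rotations. When $x_i$ is absent, the output is then spherically symmetric outside the span of the remaining entries. An error of $\alpha$ leaves only about $\alpha/\sqrt d$ in the new direction of $x_i$. By privacy, $x_i$ can receive weight at most about $\alpha/(\sqrt d\,\mathrm{sep}(I))$ when it is present. So either $\alpha\gtrsim\sqrt d\,\mathrm{sep}(I)$, or the output misses most of $s_I$.

**Remark 4.1.** Both operations in $\mathcal O(X)$ are needed for an attainable benchmark. Take $\epsilon=1$.

- The batch $(e_0+e_i)_{i\le\sqrt d}$ has exposure at least $\sqrt d$. Without rotations, a competitor that knows the vectors can perturb the $\sqrt d+1$ relevant coordinates and has error $O(d^{1/4})$. By Theorem 4.1, no single mechanism does this for all orientations.
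- Consider many copies of $x$ followed by one entry $ax$. Without deletions, a competitor that knows $a$ can release the majority value exactly and has error zero. No private mechanism does this for all $a$.

**Remark 4.2.** Consider the sub-Weibull class defined by $\frac1n\sum_i\exp((\|x_i\|/K)^{1/\theta})\le2$. Let $d\ge2$, $p=\lfloor\sqrt d\rfloor\le n$ and $c=K\log^\theta(1+n/p)$. The class contains the batch made of the $p$ vectors $c(e_0+e_i)/\sqrt2$ and zeros, whose exposure is at least $cp/\sqrt2$. Thus a tail condition alone does not allow any mechanism to remove the factor $\log^\theta$ from the error of a step.

## 5 Sketched Discriminative Clipping

Algorithm 1 grows an ellipsoid $\Sigma_r$ from a small ball by adding the undecided gradients with doubling weights. A gradient joins the *body* once the ellipsoid covers it, and it is then kept in full. It joins the *tail* once a further increase of its weight would visibly change the ellipsoid, and it is then clipped to the ellipsoid. A large gradient that is explained by many others thus receives, in effect, a large threshold.

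---

**Algorithm 1: Sketched Discriminative Clipping (SDC)**

**Input:** a batch $X$ and $\epsilon,\delta,\gamma$. Set $\epsilon_0=\epsilon/6$, $k=32\Lambda$, $\tau=\epsilon_0/(256\Lambda^2)$, $\sigma=7\Lambda/\epsilon_0$ and $u_r=2^{r-\Lambda}\tau$.

1. **Scale.** For each nonempty bin $\{i:2^{j-1}<\|x_i\|\le2^j\}$, $j\in\mathbb Z$, add $\mathrm{Lap}(1/\epsilon_0)$ to its size, and accept the bin if the result exceeds $2\Lambda/\epsilon_0$. If no bin is accepted, return $0$. Otherwise let $c=2^j$ for the largest accepted $j$, and let $Y$ be $X$ with the entries of norm above $c$ deleted.

2. **Candidates.** For each $\lambda\in\{2^jc^2/d:\ j=0,\dots,\Lambda-1\}$, start from $\Sigma_0=\lambda\mathbb I$ and $A_1=[n]$. For $r=1,\dots,\Lambda$:
   - Set $\Sigma_r=\Sigma_{r-1}+u_r\sum_{i\in A_r}y_iy_i^\top$.
   - Draw a sketch $V_r\in\mathbb R^{d\times k}$ with independent columns from $\mathcal N(0,\Sigma_r^{-1})$.
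   - Score each $i\in A_r$ by $t_{r,i}=\|V_r^\top y_i\|^2/k$.
   - Identify the body $B_r=\{i\in A_r:t_{r,i}\le1\}$ and the tail $H_r=\{i\in A_r:t_{r,i}>\tau/u_r\}$.
   - For $i\in B_r\cup H_r$, set $\bar y_i=y_i/\max\{1,\sqrt{t_{r,i}}\}$. Set $A_{r+1}=A_r\setminus(B_r\cup H_r)$.

   After the last round, set $\hat s_\lambda=\sum_i\bar y_i+\mathcal N(0,\sigma^2\Sigma_\Lambda)$.

3. **Selection.** Return the candidate that minimizes $\|\hat s_\lambda-s(Y)\|+\mathrm{Lap}(c\Lambda/\epsilon_0)$, with independent noise for each $\lambda$.

---

Since $\tau/u_\Lambda=1$, every index is classified by the last round. Write $\Sigma_r=\lambda\mathbb I+\sum_i\omega_iy_iy_i^\top$. A column of $V_r$ can be generated as $\Sigma_r^{-1}(\sqrt\lambda\,g_0+\sum_i\sqrt{\omega_i}\,g_iy_i)$ with standard Gaussians $g_0\in\mathbb R^d$ and $g_i\in\mathbb R$. With the Woodbury identity, the algorithm takes $\tilde O(nd\min\{n,d\})$ arithmetic operations.

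**Theorem 5.1 (Privacy Guarantee).** *Algorithm 1 is $(\epsilon,\delta)$-DP.*

**Remark 5.1.** With exact leverage scores, changing one gradient could change the classification of many others. The sketches prevent this. They can themselves be published privately, and once they are fixed, the treatment of a gradient depends on that gradient alone.

### 5.1 Leverage Scores for Identification

The next theorem connects the scores of the algorithm with the quantity in the lower bound.

**Theorem 5.2 (High Scores Imply Exposure).** *Let $\lambda,u,h>0$ and $J\subseteq[n]$ satisfy $\lambda hd\ge2\Gamma(X_J)^2$ and*

$$x_i^\top\Big(\lambda\mathbb I+u\sum_{j\in J}x_jx_j^\top\Big)^{-1}x_i\ge h\qquad\text{for all }i\in J.$$

*Then, for all $a\in[0,1]^J$,*

$$\Big\|\sum_{i\in J}a_ix_i\Big\|\le\frac{2\,\Gamma(X_J)}{uh}\qquad\text{and}\qquad\sum_{i\in J}\|x_i\|^2\le\frac{8\,\Gamma(X_J)^2}{uh}.$$

**Remark 5.2.** Applied to the tail $H_r$, the first inequality bounds the clipping loss. Applied to the undecided set $A_{r+1}$, the second bounds the trace of the noise covariance. One quantity therefore controls both sides of the trade-off.

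### 5.2 Instance Optimality

**Theorem 5.3 (Main Theorem).** *For every batch $X$, with probability at least $1-\gamma$,*

$$\|\mathrm{SDC}(X)-s(X)\|\le C\Lambda^3\min_{Q\subseteq[n]}\Big\{\sum_{i\in Q}\|x_i\|+\frac{\Gamma(X_{[n]\setminus Q})}{\epsilon}\Big\}\le\frac{C\Lambda^3}{\epsilon}\,\Gamma(X).$$

*If $\delta\le1/(10n)$, the right side is at most $(16C\Lambda^3/\epsilon)\,\mathrm{OPT}(X)$.*

**Remark 5.3.** For any $c$, taking $Q=\{i:\|x_i\|>2c\}$ bounds the minimum by $2\sum_i(\|x_i\|-c)_++2c\sqrt d/\epsilon$. So for every $\epsilon$, SDC also matches the usual bound for the best single threshold up to $O(\Lambda^3)$.

**Corollary 5.4 (Uniform Minimax Optimality).** *Let $\delta\le1/(30n)$ and $\gamma=1/3$.*

*(i) For every class $\mathcal C$ closed under rotation and deletion,*

$$\Gamma(\mathcal C)/16\le\mathrm{OPT}(\mathcal C)\le C\Lambda^3\,\Gamma(\mathcal C)/\epsilon .$$

*(ii) If $\mathcal C=\bigcup_U(U\mathcal K)^n$ for a bounded set $\mathcal K\subset\mathbb R^d$ containing $0$, and $n\ge d/\epsilon$, then the lower bound improves to $\Gamma(\mathcal C)/(32\epsilon)$.*

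*SDC attains the upper bound without knowing $\mathcal C$.*

Part (i) covers every class defined by upper bounds on moments of norms, directional moments, rank, or the spectrum of the second moment matrix, and all intersections of such classes. Part (ii) shows that $\Gamma/\epsilon$ is the correct scaling in terms of $\Gamma$. The ratio to $\mathrm{OPT}(X)$ must also grow as $\epsilon\to0$.

**Proposition 5.5 (Dependence on the Privacy Budget).** *Let $d$ be a large perfect square, $\epsilon=1/d$, $n=d^{3/2}$ and $\delta=1/(30n)$. If an $(\epsilon,\delta)$-DP mechanism has error at most $R\cdot\mathrm{OPT}(X)$ with probability $2/3$ on every $X$, then $R=\Omega(\epsilon^{-1/4})$.*

### 5.3 Convergence of DPSGD with SDC

**Theorem 5.6 (Convergence).** *For public $\beta,\Delta,\bar\Gamma>0$, let $T=\lceil n\epsilon\sqrt{\beta\Delta}/\bar\Gamma\rceil$. Run $T$ steps of*

$$\mathbf w_{t+1}=\mathbf w_t-\frac1{\beta n}\mathrm{SDC}(X(\mathbf w_t)),$$

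*where each call has parameters $\big(\epsilon/\sqrt{8T\log(2/\delta)},\ \delta/(2T),\ \gamma/T\big)$. The sequence of iterates is $(\epsilon,\delta)$-DP. Under Assumptions 3.1 and 3.2, with probability at least $1-\gamma$,*

$$\frac1T\sum_{t=1}^T\|\nabla L_S(\mathbf w_t)\|^2\le\tilde O\Big(\frac{\sqrt{\beta\Delta}\;\bar\Gamma}{n\epsilon}+\frac{\bar\Gamma^2}{n^2\epsilon^2}+\bar b^2\Big),$$

*where $\tilde O$ hides a fixed power of $\log(2ndT/(\delta\gamma))$.*

**Remark 5.4.** Gradients bounded by $c$ allow $\bar b=0$ and $\bar\Gamma=c\sqrt d$, which recovers the classical DPSGD rate up to logarithms. In general, the dimension enters polynomially only through $\bar\Gamma$.

## 6 Guidance for Clipping Body and Tail

The first case below is one in which separate treatment helps.

**Proposition 6.1 (Structured Tails).** *Suppose that every $x_i$ has norm at most $c_1$ and lies within distance $c_2$ of one subspace of dimension $m$. Then*

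$$\Gamma(X)\le2\max\{c_2\sqrt d,\ c_1m\}.$$

The hypothesis allows an arbitrary body of norm at most $c_2$, together with much larger gradients near the subspace. Only the small threshold is multiplied by $\sqrt d$. In Theorem 5.6 the subspace may change at every step. SDC does not need to know it, and no spectral gap is required.

For example, $n\ge\sqrt d$ copies of a unit vector have exposure $1$. Consider any scheme that shrinks each vector to norm at most $c$, using any number of thresholds, and adds isotropic Gaussian noise of standard deviation at least $c$. On this batch its root mean square error is at least $\max\{n(1-c),c\sqrt d\}\ge\sqrt d/2$.

**Proposition 6.2 (Unstructured Tails).** *Suppose that $\mathrm{dist}(x_i,\mathrm{span}\{x_j:j\ne i\})\ge\kappa\|x_i\|$ for all $i$, where $\kappa\in(0,1]$, and that $\delta\le1/(10n)$. Clip at the single threshold $\Gamma(X)/(\kappa\sqrt d)$ and apply the Gaussian mechanism. On every batch of $\mathcal O(X)$, with probability $2/3$, the error is*

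$$O\Big(\frac{\sqrt{\log(1/\delta)}}{\kappa\epsilon}\Big)\cdot\mathrm{OPT}(X).$$

For such batches, no private rule for separating body and tail improves on one well-chosen threshold by more than this factor.

## 7 Conclusion

The exposure $\Gamma(X)$ determines the cost of privately summing a batch of unknown orientation, up to a factor $O(\Lambda^3/\epsilon)$, and one efficient mechanism attains it on all batches. The optimality concerns one aggregation step in Euclidean norm, and we do not claim that Theorem 5.6 is minimax for non-convex optimization. The benchmark is a worst case over sub-batches, so a particular distribution may admit smaller error. The constants are large and we report no experiments. The best exponent of $1/\epsilon$ in the ratio lies between $1/4$ and $1$ and remains open.

# Appendix

## A Preliminaries

### A.1 Properties

**Fact A.1.**

(a) $\max_i\|x_i\|\le\Gamma(X)\le\sqrt d\max_i\|x_i\|$, and $\Gamma(UX_I)\le\Gamma(X)$.

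(b) If $\sqrt d\,\mathrm{sep}(I)>\Gamma(X)$, then $\|\sum_{i\in I}a_ix_i\|\le\Gamma(X)$ for all $a\in[0,1]^I$, and $\sum_{i\in I}\|x_i\|^2\le4\Gamma(X)^2$.

*Proof.* For (a), note that $\mathrm{sep}(\{i\})=\|x_i\|$, that $\mathrm{sep}(I)\le\max_i\|x_i\|$, and that a set containing a zero entry has separation zero.

For (b), separation does not decrease on passing to a subset. Hence $\|s_{I'}\|\le\Gamma(X)$ for every $I'\subseteq I$, and the first claim follows by convexity. Every signed sum $\sum_{i\in I}\pm x_i$ is a difference of two subset sums, so its norm is at most $2\Gamma(X)$. Averaging its squared norm over independent uniform signs gives the second claim. ∎

### A.2 Theoretical tools

We use the Laplace and Gaussian mechanisms and basic composition [13]. We also use these standard facts.

- **Group privacy [13].** An $(\epsilon,\delta)$-DP mechanism is $(t\epsilon,te^{t\epsilon}\delta)$-DP for changes of $t$ entries.
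- **Advanced composition [13].** For any $\delta''>0$, $T$ adaptive $(\epsilon',\delta')$-DP calls are $\big(\epsilon'\sqrt{2T\log(1/\delta'')}+T\epsilon'(e^{\epsilon'}-1),\ T\delta'+\delta''\big)$-DP.
- **Tail bounds.** Both $\mathbb P(\chi_k^2<k/2)$ and $\mathbb P(\chi_k^2>2k)$ are at most $e^{-k/16}$. Also $\|\mathcal N(0,\Sigma)\|\le(1+\sqrt{2t})\sqrt{\mathrm{tr}\,\Sigma}$ except with probability $e^{-t}$.

**Lemma A.1 ([24], Propositions 1 and 3).** *Let $D_q$ be the Rényi divergence of order $q>1$. Suppose that two random sequences have laws $P,P'$, and that for every common prefix the conditional laws of step $j$ have divergence at most $\rho_j$. Then $D_q(P\|P')\le\rho:=\sum_j\rho_j$. Moreover, for all events $E$ and $\xi\in(0,1)$,*

$$P(E)\le e^{\rho+\log(1/\xi)/(q-1)}P'(E)+\xi .$$

**Lemma A.2.** *Let $\Sigma\succ0$, $v=y^\top\Sigma^{-1}y$, $\omega\ge0$ and $\Sigma^+=\Sigma+\omega yy^\top$. Suppose that $\omega v\le a$, $q\ge2$ and $(q-1)a\le1/2$. In either order of the arguments, $D_q$ is at most*

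*(i) $qa^2/2$ between $\mathcal N(0,(\Sigma^+)^{-1})$ and $\mathcal N(0,\Sigma^{-1})$;*

*(ii) $q(a^2/2+\kappa^2v/\sigma^2)$ between $\mathcal N(z+\kappa y,\sigma^2\Sigma^+)$ and $\mathcal N(z,\sigma^2\Sigma)$, for any $z\in\mathbb R^d$ and $\kappa\in\mathbb R$.*

*Proof.* After an invertible affine map, the two laws are product measures that differ in one coordinate. In that coordinate the first argument is $\mathcal N(\mu,1+b)$ and the second is $\mathcal N(0,1)$. Here $1+b=(1+\omega v)^{\pm1}$, so $|b|\le a$. In case (i) $\mu=0$, and in case (ii) $\mu^2\le\kappa^2v/\sigma^2$. A Gaussian integral gives

$$D_q=\frac{q\mu^2}{2(1-(q-1)b)}-\frac{\log(1+b)}2-\frac{\log(1-(q-1)b)}{2(q-1)} .$$

The first term is at most $q\mu^2$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, the other two sum to at most $qb^2/2$. ∎

## B Lower Bound for Every Batch

*Proof of Theorem 4.1.* Write $\Gamma=\Gamma(X)$ and assume $\Gamma>0$. Let $M$ be $(1,\delta)$-DP, with error at most $\alpha$ with probability $2/3$ on each batch of $\mathcal O(X)$. We show that $\Gamma\le16\alpha$.

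**Small dimension.** Suppose that $\alpha<\|x_i\|/2$ for some $i$. The balls of radius $\alpha$ around $0$, $x_i$ and $-x_i$ are then disjoint. The batches $\pm X_{\{i\}}$ are neighbors of the zero batch. On the zero batch, the three balls therefore have total probability at least $\frac23+\frac2e(\frac23-\frac1{10})>1$, a contradiction. Hence $\Gamma\le2\sqrt d\,\alpha$ by Fact A.1(a). This settles $d\le20$, and we now assume $d>20$.

**Choice of a sub-batch.** A set attaining $\Gamma$ is linearly independent, so it has at most $d$ elements. Split it into two parts of size at most $(d+1)/2$. One part has a sum of norm at least $\Gamma/2$. Among the subsets of that part, let $I$ maximize $b=\|s_I\|$. Then

$$b\ge\Gamma/2,\qquad\mathrm{sep}(I)\ge\Gamma/\sqrt d .$$

We may assume $\alpha\le b/2$, since otherwise $\Gamma<4\alpha$. Maximality gives $\|s_I-x_i\|\le\|s_I\|$ for $i\in I$. The numbers $\pi_i=\langle x_i,s_I\rangle/b^2$ are therefore nonnegative, and they sum to one.

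Let $W$ be the orthogonal complement of $\mathrm{span}\{x_i:i\in I\}$, with projection $P_W$ and dimension $m$. Then $m-2\ge(d-5)/2\ge3d/8$. For $i\in I$, let $v_i\in W^\perp$ be a unit vector orthogonal to all $x_j$ with $j\in I\setminus\{i\}$. Thus $|\langle x_i,v_i\rangle|\ge\Gamma/\sqrt d$. Define

$$f_i(z)=|\langle z,v_i\rangle|\cdot\mathbf 1\{\|P_Wz\|\le\alpha\}.$$

**Accurate outputs.** Let $G$ be the ball of radius $\alpha$ around $s_I$. Write $z\in G$ as $\sum_{i\in I}a_ix_i+P_Wz$. Then $\|P_Wz\|\le\alpha$, and

$$\sum_i\pi_ia_i=\frac{\langle z,s_I\rangle}{b^2}\ge1-\frac\alpha b\ge\frac12 .$$

Since $\langle z,v_i\rangle=a_i\langle x_i,v_i\rangle$, we obtain

$$\sum_{i\in I}\pi_if_i(z)\ge\frac{\Gamma}{2\sqrt d}\qquad\text{for all }z\in G.\tag{1}$$

**Symmetry.** Let $\bar M(Y)=U^\top M(UY)$, where $U$ is Haar distributed on the orthogonal group. This mechanism has the same privacy as $M$ and the same accuracy on $\mathcal O(X)$. For each rotation $U_0$, the vectors $\bar M(U_0Y)$ and $U_0\bar M(Y)$ have the same law.

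Rotations of the subspace $\mathbb Rv_i\oplus W$ fix the batch $X_{I\setminus\{i\}}$. So the component of $\bar M(X_{I\setminus\{i\}})$ in this subspace has a uniformly random direction, conditionally on being nonzero. When it is zero, $f_i$ vanishes. With independent standard Gaussians $g_0,\dots,g_m$,

$$\mathbb E f_i\big(\bar M(X_{I\setminus\{i\}})\big)\le\alpha\,\mathbb E\frac{|g_0|}{\sqrt{g_1^2+\dots+g_m^2}}\le\frac{\alpha}{\sqrt{m-2}}\le\alpha\sqrt{\frac8{3d}} .\tag{2}$$

The middle step uses Jensen's inequality and $\mathbb E[1/\chi_m^2]=1/(m-2)$.

**Privacy.** Let $p$ and $p_i$ be the densities of $\bar M(X_I)$ and $\bar M(X_{I\setminus\{i\}})$ with respect to a common measure. Privacy gives $\int(p-ep_i)_+\le\delta$. Put $\tilde p=\min\{p,\ \min_{i\in I}ep_i\}$. Then $p-\tilde p\le\sum_i(p-ep_i)_+$, so $\int_G\tilde p\ge\frac23-n\delta\ge\frac{17}{30}$. By (1) and (2),

$$\frac{17}{30}\cdot\frac\Gamma{2\sqrt d}\le\sum_i\pi_i\int f_i\,\tilde p\le e\sum_i\pi_i\int f_i\,p_i\le e\alpha\sqrt{\frac8{3d}} .$$

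Since $\frac{60}{17}e\sqrt{8/3}<16$, we conclude that $\Gamma\le16\alpha$. ∎

## C Privacy Guarantee

*Proof of Theorem 5.1.* Put $\xi=e^{-\Lambda}\le\delta\gamma/(100nd)$. We show that a batch $X$ and the batch $X'$ with one entry deleted, say the first, give $(3\epsilon_0,4\xi)$-indistinguishable outputs in both directions. A replacement consists of two such changes. The algorithm is then $(\epsilon,4(1+e^{1/2})\xi)$-DP, which suffices.

**Scale and selection.** Deleting an entry changes at most one bin size, by one. If that bin remains nonempty, Step 1 is a Laplace mechanism. Otherwise its size was one, and it was accepted with probability at most $e^{\epsilon_0-2\Lambda}\le\xi$. So Step 1 costs $(\epsilon_0,\xi)$.

Now fix $c$. The batches $Y,Y'$ agree except that $y_1=y$ and $y_1'=0$, where $\|y\|\le c$. Given the candidates, each of the $\Lambda$ distances in Step 3 changes by at most $c$. So Step 3 costs $(\epsilon_0,0)$. It remains to show that the *transcript* of Step 2, consisting of all sketches and candidates in order, costs $(\epsilon_0,3\xi)$.

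**The two runs differ by rank one.** Fix a prefix of the transcript. For $i\ne1$, the prefix and $y_i$ determine whether $i\in A_r$, and they determine $\bar y_i$ once it is assigned. These quantities are thus the same on both inputs. Hence the matrices on inputs $Y$ and $Y'$ satisfy

$$\Sigma_r=\Sigma_r'+\omega_ryy^\top,\qquad\omega_r=\sum_{j\le r:\ 1\in A_j}u_j ,$$

where $A_j$ refers to input $Y$. Let $v_r=y^\top(\Sigma'_r)^{-1}y$. For a fixed $\lambda$, this is nonincreasing in $r$ and at most $c^2/\lambda\le d$. Call $V_r$ *bad* if $\|V_r^\top y\|^2/k<v_r/4$.

We claim that if no sketch before $V_r$ is bad, then

$$\omega_rv_r\le a:=16\tau .\tag{3}$$

Let $j\le r$ be the last round with $1\in A_j$, so that $\omega_r\le2u_j$. If $j=1$, then $\omega_rv_r\le2u_1d\le\tau$. If $j>1$, index 1 was not placed in the tail in round $j-1$. Therefore

$$v_r\le v_{j-1}\le4t_{j-1,1}\le4\tau/u_{j-1}=8\tau/u_j ,$$

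which proves (3).

Given such a prefix, on input $Y$ the variable $\|V_r^\top y\|^2$ has the law of $\frac{v_r}{1+\omega_rv_r}\chi_k^2$. The coefficient is at least $v_r/2$, so $V_r$ is bad with probability at most $e^{-k/16}=e^{-2\Lambda}$. There are $\Lambda^2$ sketches, so on input $Y$ a bad one occurs with probability at most $\xi$.

Suppose next that no sketch is bad before a candidate is drawn. If index 1 was classified in round $j$, then $\bar y_1=\kappa y$ with $\kappa^{-2}\ge t_{j,1}\ge v_j/4\ge v_\Lambda/4$. Thus

$$\kappa^2v_\Lambda\le4.\tag{4}$$

**Composition.** Let $P,P'$ be the laws of the transcript on $Y,Y'$. Let $\tilde P$ use the conditional laws of input $Y$ up to and including the first bad sketch, and those of input $Y'$ afterwards. The total variation distance between $P$ and $\tilde P$ is at most $\xi$.

Take $q=1+2\Lambda/\epsilon_0\le3\Lambda/\epsilon_0$. Then $(q-1)a=1/(8\Lambda)$, so Lemma A.2 applies with (3) and (4). The transcript contains $\Lambda(\Lambda k+1)\le33\Lambda^3$ Gaussian vectors, of which $\Lambda$ are candidates. After a bad sketch, the conditional laws of $\tilde P$ and $P'$ coincide. By Lemma A.1, the divergence between $\tilde P$ and $P'$, in either order, is at most

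$$q\Big(\frac{33\Lambda^3a^2}2+\frac{4\Lambda}{\sigma^2}\Big)=\frac{q\epsilon_0^2}{\Lambda}\Big(\frac{33}{512}+\frac4{49}\Big)\le\frac{\epsilon_0}2 .$$

Since $\log(1/\xi)/(q-1)=\epsilon_0/2$, the laws $\tilde P$ and $P'$ are $(\epsilon_0,\xi)$-indistinguishable. Replacing $\tilde P$ by $P$ increases the additive term to at most $(1+e^{\epsilon_0})\xi\le3\xi$. ∎

## D Leverage Scores for Identification

*Proof of Theorem 5.2.* Let $\Sigma=\lambda\mathbb I+u\sum_{j\in J}x_jx_j^\top$. For $I\subseteq J$, let $G_I$ be the Gram matrix of $(x_i)_{i\in I}$, with $\det G_\emptyset=1$. Draw a random set $D\subseteq J$ with

$$\mathbb P(D=I)\ \propto\ (u/\lambda)^{|I|}\det G_I .$$

Expanding in principal minors shows that the normalizing constant is $\det(\mathbb I+(u/\lambda)G_J)=\det(\Sigma/\lambda)$. The same identity for $J\setminus\{i\}$ gives

$$\mathbb P(i\in D)=1-\frac{\det(\Sigma-ux_ix_i^\top)}{\det\Sigma}=u\,x_i^\top\Sigma^{-1}x_i\ge uh .$$

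Write $\rho(i,I)$ for the squared distance from $x_i$ to $\mathrm{span}\{x_j:j\in I\}$. For $i\notin I$ we have $\det G_{I\cup\{i\}}=\rho(i,I)\det G_I$, and so

$$\mathbb P(D=I\cup\{i\})=\frac u\lambda\,\rho(i,I)\,\mathbb P(D=I).$$

Summing over the sets $I\not\ni i$ with $\rho(i,I)\le\lambda h/2$ yields

$$\mathbb P\big(i\in D,\ \rho(i,D\setminus\{i\})\le\lambda h/2\big)\le uh/2 .$$

Let $D'=\{i\in D:\rho(i,D\setminus\{i\})>\lambda h/2\}$. Then $p_i:=\mathbb P(i\in D')\ge uh/2$ for every $i\in J$. Whenever $D'$ is nonempty,

$$\sqrt d\,\mathrm{sep}(D')>\sqrt{\lambda hd/2}\ge\Gamma(X_J).$$

So Fact A.1(b) applies to $D'$ in the batch $X_J$. The coefficients $uha_i/(2p_i)$ lie in $[0,1]$, and therefore

$$\frac{uh}2\Big\|\sum_{i\in J}a_ix_i\Big\|=\Big\|\mathbb E\sum_{i\in D'}\frac{uha_i}{2p_i}x_i\Big\|\le\Gamma(X_J),$$

$$\frac{uh}2\sum_{i\in J}\|x_i\|^2\le\mathbb E\sum_{i\in D'}\|x_i\|^2\le4\Gamma(X_J)^2 .\qquad∎$$

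## E Instance Optimality

*Proof of Theorem 5.3.* Fix a minimizing set $Q$, and put

$$b=\sum_{i\in Q}\|x_i\|,\qquad g=\Gamma(X_{[n]\setminus Q}),\qquad\bar g=g+\epsilon b,\qquad\xi=e^{-\Lambda}.$$

We show that the error is $O(\Lambda^3\bar g/\epsilon)$.

**Scale.** Except with probability $n\xi$, all Laplace variables in Step 1 have magnitude at most $\Lambda/\epsilon_0$. Rejected bins then have at most $3\Lambda/\epsilon_0$ entries, and accepted bins have at least $\Lambda/\epsilon_0\ge1/\epsilon$.

Entries outside $Q$ have norm at most $g$, by Fact A.1(a). The total norm of the entries in rejected bins is therefore at most

$$b+\frac{3\Lambda}{\epsilon_0}\sum_{j:\,2^{j-1}<g}2^j\le b+\frac{12\Lambda g}{\epsilon_0}.\tag{5}$$

If no bin is accepted, this finishes the proof. Otherwise (5) bounds $\|s(X)-s(Y)\|$. If the selected bin contains an index outside $Q$, then $c\le2g$. If it does not, then $b\ge c/(2\epsilon)$. In both cases $c\le2\bar g$.

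**Choice of a candidate.** Let $g'=\Gamma(Y_{[n]\setminus Q})$, so that $g'\le\min\{g,c\sqrt d\}$. Let $\lambda$ be the smallest grid value with $\lambda d\ge4g'^2$. It exists because $2^{\Lambda-1}\ge4d$, and it satisfies

$$\lambda d\le\max\{c^2,8g'^2\}\le8\bar g^2.$$

Consider the run with this $\lambda$. Except with probability $n\Lambda e^{-2\Lambda}\le n\xi$, we have $t_{r,i}\le2y_i^\top\Sigma_r^{-1}y_i$ for all $r$ and all $i\in A_r$. For $J\subseteq A_r\setminus Q$, we also have $\Sigma_r\succeq\lambda\mathbb I+u_r\sum_{j\in J}y_jy_j^\top$. Hence

$$y_i^\top\Big(\lambda\mathbb I+u_r\sum_{j\in J}y_jy_j^\top\Big)^{-1}y_i\ge\frac{t_{r,i}}2\qquad\text{for all }i\in J.\tag{6}$$

For such $J$, the condition $\lambda hd\ge2\Gamma(Y_J)^2$ holds whenever $h\ge1/2$.

**Clipping loss.** Body entries are unchanged. For tail entries, $y_i-\bar y_i=a_iy_i$ with $a_i\in[0,1]$. By (6), Theorem 5.2 applies to $J=H_r\setminus Q$ with $u=u_r$ and $h=\tau/(2u_r)\ge1/2$. It gives $\|\sum_{i\in J}a_iy_i\|\le4g/\tau$. Summing over the rounds and adding the entries of $Q$,

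$$\Big\|s(Y)-\sum_i\bar y_i\Big\|\le b+\frac{4\Lambda g}\tau=O(\Lambda^3\bar g/\epsilon).\tag{7}$$

**Noise.** Indices in $A_{r+1}$ have $t_{r,i}>1$. By (6), Theorem 5.2 applies to $J=A_{r+1}\setminus Q$ with $u=u_r$ and $h=1/2$. It gives $u_{r+1}\sum_{i\in J}\|y_i\|^2\le32g^2$.

The first round contributes at most $u_1nc^2\le c^2$ to the trace of $\Sigma_\Lambda$. The entries of $Q$ contribute at most $2\tau cb\le4\bar g^2$ over all rounds. Thus

$$\mathrm{tr}\,\Sigma_\Lambda\le\lambda d+c^2+32\Lambda g^2+4\bar g^2=O(\Lambda\bar g^2).$$

Except with probability $\xi$, the noise in $\hat s_\lambda$ has norm at most

$$\sigma(1+\sqrt{2\Lambda})\sqrt{\mathrm{tr}\,\Sigma_\Lambda}=O(\Lambda^2\bar g/\epsilon).\tag{8}$$

**Selection.** Except with probability $\Lambda e^{-2\Lambda}\le\xi$, all Laplace variables in Step 3 have magnitude at most $2c\Lambda^2/\epsilon_0$. The distance from the returned candidate to $s(Y)$ then exceeds that of $\hat s_\lambda$ by at most $4c\Lambda^2/\epsilon_0=O(\Lambda^2\bar g/\epsilon)$.

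Adding this to (5), (7) and (8) proves the first inequality of the theorem. The failure probability is at most $(2n+2)\xi\le\gamma$. The remaining claims follow from the choice $Q=\emptyset$ and Theorem 4.1. ∎

*Proof of Corollary 5.4.* Part (i) follows from Theorems 4.1 and 5.3, because $\mathcal O(X)\subseteq\mathcal C$ for each $X\in\mathcal C$.

For (ii), let $M$ have error $\alpha$ on $\mathcal C$, and put $t=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Given a batch of length $d$, repeat each entry $t$ times, pad with zeros, apply $M$, and divide by $t$. By group privacy this mechanism is $(1,et\delta)$-DP, and $et\delta\le1/(10d)$. It has error $\alpha/t$ on $\mathcal O(X)$ for every $X\in\mathcal K^d$. Theorem 4.1 gives $\alpha\ge t\,\Gamma(X)/16$. Sets of positive separation have at most $d$ elements, so the supremum of $\Gamma(X)$ over $\mathcal K^d$ equals $\Gamma(\mathcal C)$. ∎

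*Proof of Proposition 5.5.* Let $p=\sqrt d$ and $X^0=(e_0+e_i)_{i\le p}$, so that $\Gamma(X^0)\ge p$. For a batch $Y$ of length $p$, form $\tilde Y$ as follows. Repeat each entry $d$ times, and add to each copy an independent uniform vector from the ball of radius $1/n$. Almost surely, any $d$ entries of $\tilde Y$ are linearly independent. We claim that in this case $\mathrm{OPT}(\tilde Y)=O(d^{5/4})$ for $Y\in\mathcal O(X^0)$.

Consider the following competitor, which knows $Y$ and $\tilde Y$. On input $Z$, it scores each rotation $U$ by the number of *matches* $z_i=U\tilde y_i$. It adds $\mathrm{Lap}(4/\epsilon)$ to the gap between the two highest scores. If the result exceeds $2+4\log(1/\delta)/\epsilon$, it publishes the best rotation. Otherwise it returns $0$. The gap has sensitivity 2, and the best rotation can differ between neighbors only if both gaps are at most 2. So this test is $(\epsilon/2,\delta)$-DP.

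After publishing a rotation, the competitor counts the matches among the copies of each nonzero entry of $Y$, and also computes the total of these counts. It adds $\mathrm{Lap}(4/\epsilon)$ to each of these at most $p+1$ numbers, which costs $\epsilon/2$.

On input $U\tilde Y_I$, the rotation $U$ scores $|I|$ and every other rotation scores at most $\min\{|I|,d-1\}$. So with probability at least $0.9$, one of two things happens.

- The output is $0$ and $|I|=O(d\log d)$. The error is then $O(d\log d)$.
- The rotation $U$ is published. The exact counts are then the coordinates of the sum in a known orthonormal system, up to a perturbation of norm at most 1. Using the noisy counts gives error $O(\sqrt p/\epsilon)=O(d^{5/4})$ with probability $0.9$.

This proves the claim.

Now let $M$ have ratio $R$. The mechanism $Y\mapsto M(\tilde Y)/d$ is $(1,ed\delta)$-DP, and $ed\delta\le1/(10p)$. On $\mathcal O(X^0)$ it has error $O(Rd^{1/4})+1/d$ with probability $2/3$. By Theorem 4.1 this is at least $\sqrt d/16$. Hence $R=\Omega(d^{1/4})=\Omega(\epsilon^{-1/4})$. ∎

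## F Convergence and Guidance

*Proof of Theorem 5.6.* Let $\epsilon'=\epsilon/\sqrt{8T\log(2/\delta)}$. Advanced composition with $\delta''=\delta/2$ gives total budget at most $\epsilon/2+2T\epsilon'^2\le\epsilon$, with additive term $\delta$.

Let $\zeta_t=\mathrm{SDC}(X(\mathbf w_t))/n-\nabla L_S(\mathbf w_t)$. Apply Theorem 5.3 conditionally on the past, and take a union bound. With probability at least $1-\gamma$, all $t\le T$ satisfy

$$\|\zeta_t\|\le\tilde O\big(\bar b+\bar\Gamma\sqrt T/(n\epsilon)\big).$$

Smoothness gives

$$L_S(\mathbf w_{t+1})\le L_S(\mathbf w_t)-\frac{\|\nabla L_S(\mathbf w_t)\|^2}{2\beta}+\frac{\|\zeta_t\|^2}{2\beta}.$$

The average squared gradient norm is thus at most $2\beta\Delta/T+\max_t\|\zeta_t\|^2$. Substituting the value of $T$ proves the bound. ∎

*Proof of Proposition 6.1.* Write $x_i=y_i+\eta_i$, with $y_i$ in the subspace and $\|\eta_i\|\le c_2$. It suffices to show that $\mathrm{sep}(I)>2c_2$ implies $|I|\le2m$, since then $\|s_I\|\le2c_1m$.

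Let $(f_i)_{i\in I}$ be the basis dual to $(x_i)_{i\in I}$ in their span, so that $\|f_i\|\le1/\mathrm{sep}(I)$. Let $N_{ij}=\langle f_i,\eta_j\rangle$ for $i,j\in I$. The matrix $\mathbb I-N=(\langle f_i,y_j\rangle)$ has rank at most $m$. So $N$ fixes a subspace of dimension at least $|I|-m$, and at least that many of its singular values are at least 1. Its nuclear norm therefore satisfies

$$|I|-m\le\|N\|_*\le\Big(\sum_{i\in I}\|f_i\|^2\Big)^{1/2}\Big(\sum_{j\in I}\|\eta_j\|^2\Big)^{1/2}\le\frac{|I|\,c_2}{\mathrm{sep}(I)}\le\frac{|I|}2 .\qquad∎$$

*Proof of Proposition 6.2.* Let $c=\Gamma(X)/(\kappa\sqrt d)$ and $I=\{i:\|x_i\|>c\}$. If $I$ is nonempty, then $\sqrt d\,\mathrm{sep}(I)>\Gamma(X)$. By Fact A.1(b), the clipping loss is at most $\Gamma(X)$ on every batch of $\mathcal O(X)$. With probability $2/3$, the Gaussian noise has norm $O(c\sqrt{d\log(1/\delta)}/\epsilon)=O(\Gamma(X)\sqrt{\log(1/\delta)}/(\kappa\epsilon))$. Theorem 4.1 completes the proof. ∎
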